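# A Sharp Pathwise Bound for Gradient Tracking Relative to Decentralized SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient tracking (GT) is widely believed to be at least as good as decentralized stochastic gradient descent (DSGD). The evidence consists mainly of experiments and of comparisons between upper bounds, which do not order the two methods on a given problem.

We compare the iterates themselves. For any sequence of $L$-smooth, $\mu$-strongly convex losses, any symmetric positive semidefinite weight matrix, any stepsize up to $2/(L+\mu)$ and any horizon, the accumulated squared error of GT is at most $(L+\mu)^2/(4L\mu)$ times that of DSGD. This holds on every sample path, and no exact method admits a smaller constant. We also treat convex losses, and show that after a one-time cost GT competes with a DSGD whose data heterogeneity has been removed by an oracle. Exact diffusion has no such guarantee. Moreover, the known weakness of GT, its slow removal of heterogeneity, is shared by every fixed linear method that stays within a constant factor of DSGD.

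## I. Introduction

A network of $n$ agents seeks a minimizer $x^\star\in\mathbb R^d$ of
$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)\triangleq\mathbb E[F_i(x;\xi_i)].\tag{1}$$
At iteration $k$, agent $i$ observes the loss $F_i^k=F_i(\cdot\,;\xi_i^k)$ and averages its neighbors' messages with weights $w_{ij}$. DSGD [2] runs
$$y_i^{k+1}=\sum_j w_{ij}\big(y_j^k-\alpha\nabla F_j^k(y_j^k)\big).\tag{2}$$
Its iterates are in general biased when the $f_i$ have different minimizers. GT [3], [4] removes the bias by following an estimate of the average gradient. Its adapt-then-combine (ATC) form is
$$\begin{aligned}x_i^{k+1}&=\sum_j w_{ij}(x_j^k-\alpha g_j^k),\\ g_i^{k+1}&=\sum_j w_{ij}\big(g_j^k+\nabla F_j^{k+1}(x_j^{k+1})-\nabla F_j^k(x_j^k)\big).\end{aligned}\tag{3}$$

A basic question is whether this correction can do harm. Early bounds for GT depended more strongly on the network than those for DSGD, although experiments favored GT. Koloskova, Lin and Stich [6] and Alghunaim and Yuan [1] removed this discrepancy between the bounds. However, DSGD is often much faster than its worst case, for example with similar local data and large stepsizes [9]. The bounds in [1], [6] leave open whether GT loses a power of the spectral gap on such problems.

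We show that it does not. For the weight matrices of [1], for strongly convex losses, and for every reference sequence $u^k\in\mathbb R^d$,
$$\sum_{k=0}^K\sum_{i=1}^n\|x_i^k-u^k\|^2\le C_\kappa\sum_{k=0}^K\sum_{i=1}^n\|y_i^k-u^k\|^2,\qquad C_\kappa\triangleq\frac{(L+\mu)^2}{4L\mu}.\tag{4}$$
Here $\kappa=L/\mu$, and $C_\kappa\in[1,\kappa]$ is the Kantorovich constant. The inequality contains no network quantity and needs no assumption on how the losses are generated.

### A. Related works

The network-dependent noise term of GT was first bounded with a factor $(1-\lambda)^{-3}$, where $1-\lambda$ is the spectral gap [5]. For positive semidefinite weights this became $(1-\lambda)^{-1}$ in [6], up to a logarithm that was removed in [1]. Alghunaim, Cai and Sayed [7] replace the gap by an average over the spectrum and prove matching worst-case lower bounds. Exact worst-case linear rates are studied in [8]. For DSGD, bounds that go beyond the gap appear in [9], [10]. Each of these bounds concerns one method over a class of problems.

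The closest comparisons are [11] and [12]. Yuan et al. [11] compare the steady-state errors of DSGD and exact diffusion [13] at small stepsizes, and report simulations in which GT is worse than DSGD. Yuan, Xu and Ling [12] consider drifting objectives. From separate upper bounds and experiments, they conclude that GT is the more sensitive to poor connectivity. For positive semidefinite weights, our results limit any such disadvantage in accumulated error to a network-independent factor. We know of no earlier inequality of the form (4); see Table I.

We use the view of an algorithm as a linear filter in feedback with a gradient [15], the factorization of GT into consensus filters [16], [17], and classical passivity arguments [18]. The new ingredient is an identity for the difference of the two methods, in which an averaging filter appears.

**Table I.** Evidence on GT versus DSGD.

| Reference | Data | Type of result | Network dependence |
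|---|---|---|---|
| [5] | unbiased noise | upper bound for GT | $(1-\lambda)^{-3}$ in the noise term |
| [6], [1] | unbiased noise | upper bound for GT | $(1-\lambda)^{-1}$ in the noise term |
| [7] | unbiased noise | worst-case bounds for GT | spectral average |
| [12] | bounded drift | one upper bound per method | drift term of GT larger by $(1-\lambda)^{-1}$ |
| **This work** | arbitrary | GT/DSGD ratio on every instance | none |

### B. Contributions

- We prove (4) and a counterpart for convex losses (Theorems 1 and 2). The constant $C_\kappa$ is optimal among all exact methods (Theorem 4).
- We show that GT competes with DSGD even when DSGD is given the best fixed correction of its local gradients (Theorem 3). This yields a rate that stays finite as the spectral gap vanishes (Corollary 1).
- Remark 3 of [1] finds GT slightly worse than exact diffusion, by a factor $1/(1-\lambda)$ in the heterogeneity term. We show that exact diffusion can lose a factor of order $1/(1-\lambda)$ to both DSGD and GT (Proposition 1). Among fixed linear methods, the larger heterogeneity term is the necessary price of avoiding an unbounded loss (Theorem 5).

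## II. ATC-GT, DSGD and Main Assumptions

### A. The methods in network notation

Let $\mathbf x^k=\mathrm{col}\{x_i^k\}$, $\nabla\mathbf F^k(\mathbf x)=\mathrm{col}\{\nabla F_i^k(x_i)\}$, $W=[w_{ij}]$ and $\mathbf W=W\otimes I_d$. Write $\bar x^k=\frac1n\sum_i x_i^k$, $\mathbf x_\perp^k=\mathbf x^k-\mathbf 1\otimes\bar x^k$, $\mathbf u^k=\mathbf 1\otimes u^k$ and $\mathbf x^\star=\mathbf 1\otimes x^\star$. We study
$$\begin{aligned}\mathbf x^{k+1}&=\mathbf W(\mathbf x^k-\alpha\mathbf g^k),\\ \mathbf g^{k+1}&=\mathbf W\big(\mathbf g^k+\nabla\mathbf F^{k+1}(\mathbf x^{k+1})-\nabla\mathbf F^k(\mathbf x^k)\big),\\ \mathbf y^{k+1}&=\mathbf W\big(\mathbf y^k-\alpha(\nabla\mathbf F^k(\mathbf y^k)-\mathbf c)\big),\end{aligned}\tag{5}$$
with $\alpha>0$, $\mathbf x^0=\mathbf y^0=\mathbf 1\otimes x^0$ and $\mathbf g^0=\mathbf W\nabla\mathbf F^0(\mathbf x^0)+\mathbf b$. The vectors $\mathbf b,\mathbf c$ satisfy $\sum_i b_i=\sum_i c_i=0$.

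**Unless stated otherwise, $\mathbf b=\mathbf c=0$.** Then $\mathbf y$ is DSGD, and the first gradient of GT is mixed like all later ones. The initialization of [1] corresponds to $\mathbf b=(\mathbf I-\mathbf W)\nabla\mathbf F^0(\mathbf x^0)$. A nonzero $\mathbf c$ gives DSGD a correction that GT does not receive.

### B. Assumptions

**Assumption 1 (Weight matrix).** $W$ is symmetric and doubly stochastic, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge0$. We write $\lambda=\lambda_2$.

**Assumption 2 (Losses).** Every $F_i^k$ is $L$-smooth and $\mu$-strongly convex, where $L>0$ and $L\ge\mu\ge0$.

We use Assumption 2 through one standard inequality [19, Thms. 2.1.5 and 2.1.12]. If $e=y-x$ and $g=\nabla F_i^k(y)-\nabla F_i^k(x)$, then
$$\big\|g-\tfrac{L+\mu}2e\big\|\le\tfrac{L-\mu}2\|e\|.\tag{6}$$
Taking $\mu=0$ gives $\|g\|^2\le L\langle g,e\rangle$.

**Remark 1 (Noise models).** The losses may be independent, Markovian, reshuffled, drifting or adversarial. If only the $f_i$ are smooth and convex, as in [1], take $F_i^k(x)=f_i(x)+\langle v_i^k,x\rangle$, where $v_i^k$ is the gradient noise realized by GT. The benchmark is then DSGD driven by the same noise.

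## III. Comparison Recursion

Instead of measuring GT from a fixed point, we measure it from the DSGD trajectory. Define
$$\mathbf e^k=\mathbf y^k-\mathbf x^k,\qquad \mathbf s^k=\alpha\big(\nabla\mathbf F^k(\mathbf y^k)-\nabla\mathbf F^k(\mathbf x^k)\big),$$
$$\boldsymbol\phi^0=0,\qquad\boldsymbol\phi^k=\alpha\mathbf W^k(\mathbf I-\mathbf W)^\dagger(\mathbf W\mathbf c+\mathbf b)\quad(k\ge1).$$

Let $q_1=\mathbf 1/\sqrt n,q_2,\dots,q_n$ be orthonormal eigenvectors of $W$. *Mode $j$* of a network vector $\mathbf a$ is $\hat a_j=(q_j^{\mathsf T}\otimes I_d)\mathbf a$, and inner products are sums over modes. Within one mode we drop $j$ and write $\ell=\lambda_j$.

We identify a sequence with the formal series $\sum_{k\ge0}a^kz^{-k}$. A *filter* $H=\sum_{k\ge0}h_kz^{-k}$ then acts by convolution. For $\theta\in(0,1]$, set
$$\langle a,b\rangle_{K,\theta}=\sum_{k=0}^K\theta^{-2k}\langle a^k,b^k\rangle,$$
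with norm $\|\cdot\|_{K,\theta}$. We omit $\theta$ when it equals one.

**Lemma 1 (Filter bounds).**

(a) If all $h_k\ge0$, then $\|Ha\|_{K,\theta}\le H(\theta)\|a\|_{K,\theta}$.

(b) If $\sum_k|h_k|<\infty$, then
$$\|Ha\|_K\le\max_{|z|=1}|H(z)|\,\|a\|_K,\qquad\langle a,Ha\rangle_K\ge\min_{|z|=1}\operatorname{Re}H(z)\,\|a\|_K^2.$$

*Proof.* For (a), a delay by $k$ steps has norm at most $\theta^{-k}$. For (b), set $a^k=0$ for $k>K$ and use Parseval's identity. ∎

**Lemma 2 (Comparison identity).** Under Assumption 1, for any $\mathbf b,\mathbf c$ and in every mode,
$$(1-\ell)(\hat x+\hat\phi)=\ell\,\frac{z-1}{z}\Big(\hat e+\frac{\ell}{z-\ell}\hat s\Big).\tag{7}$$

*Proof.* Moving the origin to $x^0$ changes neither side, so let $x^0=0$. Let $\hat p$ be the mode of $\alpha\nabla\mathbf F^k(\mathbf x^k)$. Then (5) reads
$$\begin{aligned}(z-\ell)\hat x&=-\ell\alpha\hat g,\\ (z-\ell)\alpha\hat g&=\ell(z-1)\hat p+z\alpha\hat b,\\ (z-\ell)\hat y&=-\ell(\hat p+\hat s)+\ell\alpha\hat c\,\tfrac z{z-1}.\end{aligned}$$
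Eliminating $\hat g$ and $\hat p$ gives
$$(z-\ell)\big[\ell(z-1)\hat y-(z-\ell)\hat x\big]=-\ell^2(z-1)\hat s+\ell z\alpha(\ell\hat c+\hat b).$$
Since $z-\ell=\ell(z-1)+(1-\ell)z$, the bracket equals $\ell(z-1)\hat e-(1-\ell)z\hat x$. The last term equals $(1-\ell)z(z-\ell)\hat\phi$. Divide by $z(z-\ell)$. ∎

The losses enter (7) only through the gradient difference $\mathbf s$, so additive noise and constant heterogeneity of the gradients have cancelled. The next lemma says that the step from GT to DSGD cannot point too directly at any reference sequence.

**Lemma 3 (Angle inequality).** Let Assumptions 1–2 hold with $\mu>0$, and let $\alpha\le2/(L+\mu)$. For any $\mathbf b,\mathbf c$ and any reference sequence, $\mathbf X=\mathbf x+\boldsymbol\phi-\mathbf u$ satisfies
$$\langle\mathbf X,\mathbf e\rangle_K\ge-\rho\|\mathbf X\|_K\|\mathbf e\|_K,\qquad\rho\triangleq\frac{L-\mu}{L+\mu}.$$

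*Proof.* See Appendix A. ∎

## IV. Comparison Results

Assumptions 1–2 hold throughout this section, and the horizon $K$ is arbitrary. For convex losses we use the usual stationarity measure
$$\mathcal E_K(\mathbf x)=\sum_{k=0}^K\Big(\Big\|\frac1n\sum_i\nabla F_i^k(\bar x^k)\Big\|^2+\frac{L^2}n\|\mathbf x_\perp^k\|^2\Big).$$

**Theorem 1 (Convex case).** If $\alpha\le1/L$, then
$$\sum_{k=0}^K\big\langle\nabla\mathbf F^k(\mathbf x^k)-\nabla\mathbf F^k(\mathbf y^k),\,\mathbf x^k-\mathbf y^k\big\rangle\le4L\|\mathbf y_\perp\|_K^2.\tag{8}$$
If $\alpha\le(1-\lambda)/L$, then also
$$\|\mathbf x_\perp\|_K^2\le4\|\mathbf y_\perp\|_K^2,\qquad\mathcal E_K(\mathbf x)\le30\,\mathcal E_K(\mathbf y).\tag{9}$$
For $\alpha\le1/(2L)$, inequality (8) also holds for the GT variant of [6], [7], [12], whose tracker is
$$\mathbf g^{k+1}=\mathbf W\mathbf g^k+\nabla\mathbf F^{k+1}(\mathbf x^{k+1})-\nabla\mathbf F^k(\mathbf x^k),\qquad\mathbf g^0=\nabla\mathbf F^0(\mathbf x^0).$$

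*Proof.* See Appendix B. ∎

**Theorem 2 (Strongly convex case).** If $\mu>0$ and $\alpha\le2/(L+\mu)$, then for every reference sequence,
$$\|\mathbf x-\mathbf u\|_K^2\le C_\kappa\|\mathbf y-\mathbf u\|_K^2.\tag{10}$$

*Proof.* See Appendix C. ∎

Natural references are $x^\star$, the minimizer of the current average loss, and the centralized SGD iterate. Because (10) is pathwise, every moment or tail bound on the accumulated error of DSGD passes to GT. The choice $u^k=\bar y^k$ gives
$$\|\mathbf x-\mathbf x^\star\|_K\le\|\mathbf 1\otimes\bar y-\mathbf x^\star\|_K+\sqrt{C_\kappa}\,\|\mathbf y_\perp\|_K.$$
Thus the constant need only multiply the consensus error of DSGD.

**Remark 2 (Only variation in curvature matters).** Suppose $(1-\rho)Q\preceq\nabla^2F_i^k\preceq(1+\rho)Q$ for a fixed $Q\succ0$ and some $\rho<1$, and let $\alpha\|Q\|\le1$. Then (10) holds in the $Q$-norm with constant $1/(1-\rho^2)$; see the end of Appendix A. For quadratics with a common Hessian the constant is one, whatever the condition number.

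**Remark 3 (Strong convexity in expectation).** Suppose the samples are independent over time, the sample gradients are unbiased and square integrable, each sample loss is convex and $L$-smooth, and only the $f_i$ are $\mu$-strongly convex. The expected left side of (8) is then at least $\mu\,\mathbb E\|\mathbf x-\mathbf y\|_K^2$. Since $\|\mathbf y_\perp\|_K\le\|\mathbf y-\mathbf x^\star\|_K$, both GT variants satisfy
$$\mathbb E\|\mathbf x-\mathbf x^\star\|_K^2\le(1+2\sqrt\kappa)^2\,\mathbb E\|\mathbf y-\mathbf x^\star\|_K^2.$$
If each loss is $\mu$-strongly convex, the same factor holds pathwise for every reference sequence.

We next let DSGD use an arbitrary correction $\mathbf c$. The cost to GT is
$$\Phi^2\triangleq\alpha^2\sum_{j=2}^n\frac{\lambda_j^2\,\|\lambda_j\hat c_j+\hat b_j\|^2}{(1-\lambda_j)^3},$$
which does not grow with $K$.

**Theorem 3 (Corrected DSGD).** Let $\mu>0$ and $\alpha\le2/(L+\mu)$. For any $\mathbf b,\mathbf c$ and any reference sequence,
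$$\|\mathbf x-\mathbf u\|_K\le\sqrt{C_\kappa}\,\|\mathbf y-\mathbf u\|_K+(1+\sqrt{C_\kappa})\Phi.\tag{11}$$
Moreover, if $\theta=1-\epsilon$ with
$$0\le\epsilon\le\min\Big\{\frac{\alpha\mu}2,\ \frac{(1-\lambda)^2}{32\kappa(1-\lambda+2\alpha L)}\Big\},$$
then
$$\sum_{k=0}^K\theta^{2(K-k)}\|\mathbf x^k-\mathbf u^k\|^2\le8\kappa\sum_{k=0}^K\theta^{2(K-k)}\|\mathbf y^k-\mathbf u^k\|^2+72\kappa\,\theta^{2K}\Phi^2.\tag{12}$$

*Proof.* See Appendix C. ∎

With $c_i=\nabla f_i(x^\star)$, the benchmark is DSGD on a problem in which all agents share the minimizer. The long-run mean squared error of GT is at most $C_\kappa$ times that of this oracle method, and (12) shows that the one-time cost is forgotten geometrically. When $\alpha L\le1-\lambda$, one may take $\epsilon=\alpha\mu/96$. For $\mathbf c=0$ and the initialization of [1], we have $\Phi^2\le\alpha^2\|\nabla\mathbf F^0(\mathbf x^0)\|^2/(1-\lambda)$.

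**Corollary 1 (A rate without the spectral gap).** Let $\mu>0$, $\alpha\le2/(L+\mu)$ and $K\ge1$. Suppose $\nabla F_i^k(x^\star)=\nabla f_i(x^\star)+v_i^k$, where the $v_i^k$ have zero mean, are pairwise uncorrelated, and satisfy $\mathbb E\|v_i^k\|^2\le\sigma^2$. Let $\delta_j=1-\lambda_j$, and let $\varsigma_j$ be the norm of mode $j$ of $\mathrm{col}\{\nabla f_i(x^\star)\}/\sqrt n$. Then, for an absolute constant $C$,
$$\begin{aligned}\frac{\mathbb E\|\mathbf x-\mathbf x^\star\|_K^2}{nK}\le C\kappa^3\Big[&\frac{\|x^0-x^\star\|^2}{\alpha\mu K}+\frac{\alpha^2\sigma^2}n\sum_{j=1}^n\frac{\lambda_j^2}{\delta_j+\alpha\mu}\\&+\alpha^2\sum_{j=2}^n\varsigma_j^2\min\Big\{\frac1{(\delta_j+\alpha\mu)^2},\frac1{K\delta_j^3}\Big\}\Big].\end{aligned}$$

*Proof.* See Appendix C. ∎

In each mode, GT pays the smaller of the DSGD bias and a transient term.

## V. Lower Bounds and Examples

**The constant is optimal.** Call a method *exact* if all its local iterates converge to $x^\star$ whenever Assumption 1 holds and the losses are time-invariant quadratics satisfying Assumption 2. The method is otherwise arbitrary.

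**Theorem 4 (Sharpness).** Fix $0<\mu\le L$ and $\alpha\le2/(L+\mu)$. No exact method satisfies (10) on all instances with a constant smaller than $C_\kappa$, even for $n=d=2$. For GT this remains true if the reference must be a fixed point that minimizes every agent's cumulative loss.

*Proof.* See Appendix D. ∎

**Exact diffusion has no such bound.** This method [13], [14] takes one DSGD step and then runs
$$\mathbf x^{k+1}=\mathbf W\big(2\mathbf x^k-\mathbf x^{k-1}-\alpha\nabla\mathbf F^k(\mathbf x^k)+\alpha\nabla\mathbf F^{k-1}(\mathbf x^{k-1})\big).$$

**Proposition 1 (Resonance).** Let $W$ satisfy Assumption 1 with $\lambda>0$. Take $d=1$, $x^0=0$, $0<\alpha\mu\le1$, and
$$F_i^k(x)=\tfrac\mu2\big(x-(q_2)_i\cos\omega k\big)^2,\qquad\omega=\arccos\tfrac{2\lambda}{1+\lambda}.$$
The average loss is minimized at zero at every time. The long-run mean squared error of exact diffusion is at least $(1-\lambda)/(1-\lambda+\alpha\mu)^2$ times that of DSGD.

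*Proof.* See Appendix D. ∎

For $\alpha\mu\le1-\lambda$ this ratio is at least $1/(4(1-\lambda))$, whereas the ratio for GT is at most one. The example uses oscillating data, so it does not contradict the bounds for independent samples in [14].

**The price of the guarantee.** A *fixed linear method* is given by real polynomials $N(z,\ell)$ and $D(z,\ell)$ that do not depend on $W$, $\alpha$ or the losses. We require $D$ to be monic in $z$, $\deg_zN<\deg_zD$, and $(z-1)N(z,1)=D(z,1)$. Started at zero, the method obeys $\hat x=-(N/D)\hat p$ in each mode, where $\hat p$ is the mode of $\alpha\nabla\mathbf F^k(\mathbf x^k)$.

The last requirement says that the network average takes an averaged gradient step. Any fixed amount of memory and communication per iteration is allowed. For DSGD, GT and exact diffusion, $N/D$ equals, respectively,
$$\frac{\ell}{z-\ell},\qquad\frac{\ell^2(z-1)}{(z-\ell)^2},\qquad\frac{\ell(z-1)}{z^2-2\ell z+\ell}.\tag{13}$$

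Write $N/D=\sum_{k\ge1}h_k(\ell)z^{-k}$ and define
$$J(\ell)=\sum_{k\ge1}\big(h_1(\ell)+\dots+h_k(\ell)\big)^2.$$
Then $\alpha^2J(\ell)$ is the total squared error caused by a constant unit disagreement among the gradients in that mode. As $\ell\to1$, it has order $\alpha^2(1-\ell)^{-3}$ for GT and $\alpha^2(1-\ell)^{-2}$ for exact diffusion, since
$$J_{\rm GT}(\ell)=\frac{\ell^4(1+\ell^2)}{(1-\ell^2)^3},\qquad J_{\rm ED}(\ell)=\frac{\ell^2(1+\ell)}{(1-\ell)^2(1+3\ell)}.$$
This is the factor $1/(1-\lambda)$ that separates the two methods in [1, Remark 3].

**Theorem 5 (The cubic transient is necessary).** Consider a fixed linear method with $d=1$ and $x^0=0$, on losses $\frac12(x-t_i^k)^2$ with $\sum_it_i^k=0$ for all $k$. Suppose there is $R<\infty$ such that, for every $W$ satisfying Assumption 1, every such sequence of losses and every $K$,
$$\|\mathbf x\|_K^2\le R\|\mathbf y\|_K^2\quad\text{for all sufficiently small }\alpha.$$
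Then $\liminf_{\ell\uparrow1}(1-\ell)^3J(\ell)>0$.

*Proof.* See Appendix E. ∎

GT satisfies the hypothesis with $R=1$ and attains this order.

**Remark 4 (Scope).** Our results concern static positive semidefinite weights, constant stepsizes, and errors summed over time with uniform or geometric weights. They do not give a constant-factor comparison at a single iteration. Theorem 5 does not cover methods whose coefficients vary with time or are tuned to the graph or the curvature.

## Appendix A: Proof of Lemma 3

Let $m=\alpha(L+\mu)/2\in(0,1]$ and $\boldsymbol\eta=\mathbf s/m-\mathbf e$. By (6), $\|\boldsymbol\eta^k\|\le\rho\|\mathbf e^k\|$. In each mode define
$$\beta=(1-m)\ell,\qquad S=\frac{m\ell}{z-\beta},\qquad\hat r=\hat e+S\hat\eta.$$
The filter $S$ has nonnegative coefficients and $S(1)=m\ell/(1-\ell+m\ell)\le1$. Lemma 1(a) gives
$$\|\mathbf r-\mathbf e\|_K\le\rho\|\mathbf e\|_K.\tag{14}$$
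Since $(z-\ell)\hat e+\ell\hat s=(z-\beta)\hat r$, identity (7) becomes
$$(1-\ell)(\hat x+\hat\phi)=\ell(1-M)\hat r,\qquad1-M\triangleq\frac{(z-1)(z-\beta)}{z(z-\ell)}.\tag{15}$$

If $\ell=1$, then (15) forces $\hat r=0$. This is the only mode in which $\mathbf u$ has a component.

If $\ell<1$, multiply $\frac{z-\beta}{z-\ell}=1+m\sum_{k\ge1}\ell^kz^{-k}$ by $1-z^{-1}$ to obtain
$$M=(1-m\ell)z^{-1}+m(1-\ell)\sum_{k\ge2}\ell^{k-1}z^{-k}.$$
These coefficients are nonnegative and sum to one. Hence, by Lemma 1(a),
$$\langle\hat X,\hat r\rangle_K=\frac\ell{1-\ell}\big(\|\hat r\|_K^2-\langle M\hat r,\hat r\rangle_K\big)\ge0.$$

Summing over modes gives $\langle\mathbf X,\mathbf r\rangle_K\ge0$. Therefore $\langle\mathbf X,\mathbf e\rangle_K\ge-\langle\mathbf X,\mathbf r-\mathbf e\rangle_K$, and (14) completes the proof. ∎

For Remark 2, apply this argument in each eigendirection of $Q$, with $m$ equal to $\alpha$ times the eigenvalue. Then $\eta_i^k=(\alpha Q)^{-1}s_i^k-e_i^k$, and the Hessian bounds give $\|\eta_i^k\|_Q\le\rho\|e_i^k\|_Q$. Weighting each direction by its eigenvalue yields Lemma 3 in the $Q$-inner product. The proof of Theorem 2 then applies unchanged.

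## Appendix B: Proof of Theorem 1

Define
$$P=\frac{\ell(z-1)}{z-\ell},\qquad T=\frac\ell{z-\ell}P.$$
Substituting $\hat x=\hat y-\hat e$ in (7) gives
$$\hat e=\frac{(1-\ell)z}{z-\ell}\hat y-T\hat s,\qquad\hat x=P\hat y+T\hat s.\tag{16}$$

**Filter estimates.** Let $\ell<1$ and $|z|=1$. Then
$$|z-\ell|^2=(1-\ell)^2+\ell|z-1|^2\ge\tfrac{(1+\ell)^2}4|z-1|^2.\tag{17}$$
Hence $|P|\le1$ and $|T|\le\ell/(1-\ell)$. Put $t=1-\operatorname{Re}z=|z-1|^2/2$. Expanding,
$$\operatorname{Re}\big[(z-1)(\bar z-\ell)^2\big]=t\big(4-(1+\ell)^2-2t\big)\ge-2t^2.$$
Together with (17), this gives
$$\operatorname{Re}\frac{z-1}{(z-\ell)^2}\ge-\frac8{(1+\ell)^4}.\tag{18}$$
As $16\ell^2\le(1+\ell)^4$, Lemma 1(b) yields $\langle\hat s,T\hat s\rangle_K\ge-\frac12\|\hat s\|_K^2$. For $\ell=1$ the same bound holds, because $T=1/(z-1)$ and
$$2\langle\hat s,T\hat s\rangle_K=\Big\|\sum_{k\le K}\hat s^k\Big\|^2-\|\hat s\|_K^2.$$

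**Proof of (8).** Let $Y=\|\mathbf y_\perp\|_K$. The filter $(1-\ell)z/(z-\ell)$ vanishes for $\ell=1$. Otherwise its coefficients are nonnegative and sum to one. So (6) and (16) give
$$\frac{\|\mathbf s\|_K^2}{\alpha L}\le\langle\mathbf s,\mathbf e\rangle_K\le\|\mathbf s\|_KY+\frac12\|\mathbf s\|_K^2.\tag{19}$$
It follows that
$$\|\mathbf s\|_K\le\frac{2\alpha L}{2-\alpha L}Y\le2\alpha LY.\tag{20}$$
Inserting (20) in (19) gives $\langle\mathbf s,\mathbf e\rangle_K\le4\alpha LY^2$, which is (8).

**Proof of (9).** If $\alpha L\le1-\lambda$, then (16) and (20) give
$$\|\mathbf x_\perp\|_K\le Y+\frac\lambda{1-\lambda}\cdot\frac{2(1-\lambda)}{1+\lambda}Y\le2Y.$$
Consequently,
$$\|\nabla\mathbf F(\mathbf 1\otimes\bar x)-\nabla\mathbf F(\mathbf 1\otimes\bar y)\|_K\le L\|\mathbf x_\perp\|_K+\|\mathbf s\|_K/\alpha+LY\le5LY.$$
Write $\mathcal E_K(\mathbf y)=G^2+V^2$ with $V=LY/\sqrt n$ and $G\ge0$. Then
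$$\mathcal E_K(\mathbf x)\le(G+5V)^2+4V^2\le30(G^2+V^2).$$

**The second variant.** Here $(z-\ell)\alpha\hat g=(z-1)\hat p$. The elimination in Lemma 2 gives
$$\hat e=\frac{1-\ell}{z-\ell}\hat y-\frac{\ell(z-1)}{(z-\ell)^2}\hat s.$$
By (18) and $8\ell\le(1+\ell)^4$, inequality (19) holds with $1$ in place of $\frac12$. For $\alpha L\le\frac12$, this again gives $\|\mathbf s\|_K\le2\alpha LY$ and $\langle\mathbf s,\mathbf e\rangle_K\le4\alpha LY^2$. ∎

## Appendix C: Proofs of Theorems 2 and 3 and Corollary 1

**Proof of (10) and (11).** By Lemma 3,
$$\|\mathbf X+\mathbf e\|_K^2\ge\|\mathbf X\|_K^2-2\rho\|\mathbf X\|_K\|\mathbf e\|_K+\|\mathbf e\|_K^2\ge(1-\rho^2)\|\mathbf X\|_K^2.$$
We have $\mathbf X+\mathbf e=\mathbf y+\boldsymbol\phi-\mathbf u$ and $1-\rho^2=1/C_\kappa$. For $\boldsymbol\phi=0$ this is (10). In general, summing a geometric series gives $\|\boldsymbol\phi\|_K\le\Phi$, and the triangle inequality yields (11).

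**Proof of (12).** We repeat Appendix A with all norms and inner products carrying the subscript $K,\theta$. Since $S(\theta)\le m/(m-\epsilon)$, we have $\|\mathbf r-\mathbf e\|\le\rho'\|\mathbf e\|$ with $\rho'=\rho m/(m-\epsilon)$. Because $\rho m=m-\alpha\mu$,
$$1-\rho'=\frac{\alpha\mu-\epsilon}{m-\epsilon}\ge\frac1{2\kappa}.$$
In particular, $\|\mathbf r\|\le2\|\mathbf e\|$.

For $\ell<1$, the choice of $\epsilon$ ensures $\theta-\ell\ge(1-\ell)/2$. By (15) and Lemma 1(a), $\langle\hat X,\hat r\rangle\ge-\gamma\|\hat r\|^2$, where
$$\gamma=\frac{\ell\,(M(\theta)-1)}{1-\ell}=\frac{\ell\,\epsilon}{\theta(1-\ell)}\Big(1+\frac{m\ell}{\theta-\ell}\Big)\le\frac\epsilon{1-\lambda}\Big(1+\frac{2\alpha L}{1-\lambda}\Big)\le\frac1{32\kappa}.$$
For $\ell=1$ we still have $\hat r=0$. Thus $\langle\mathbf X,\mathbf e\rangle\ge-\rho'\|\mathbf X\|\|\mathbf e\|-\|\mathbf e\|^2/(8\kappa)$. Minimizing over $\|\mathbf e\|$ gives
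$$\|\mathbf X+\mathbf e\|^2\ge\Big(1-\frac{\rho'^2}{1-1/(4\kappa)}\Big)\|\mathbf X\|^2\ge\frac{\|\mathbf X\|^2}{4\kappa}.$$

Also, $\theta^2-\ell^2\ge(1-\ell)/4$ for $\ell<1$, so $\|\boldsymbol\phi\|\le2\Phi$. Hence
$$\|\mathbf x-\mathbf u\|\le2\sqrt\kappa\,\|\mathbf y-\mathbf u\|+6\sqrt\kappa\,\Phi.$$
Square and multiply by $\theta^{2K}$. ∎

**Proof of Corollary 1.** Let $\mathcal J$ be the set of modes $j\ge2$ for which the second entry of the minimum is smaller. Let $\mathbf c$ be the projection of $\nabla\mathbf f^\star=\mathrm{col}\{\nabla f_i(x^\star)\}$ onto these modes. Then
$$\Phi^2\le n\alpha^2\sum_{j\in\mathcal J}\varsigma_j^2/\delta_j^3.$$
By (6), the error $\tilde{\mathbf y}=\mathbf y-\mathbf x^\star$ obeys
$$\tilde{\mathbf y}^{k+1}=\mathbf W\big((1-m)\tilde{\mathbf y}^k-m\tilde{\boldsymbol\eta}^k-\alpha(\nabla\mathbf f^\star-\mathbf c+\mathbf v^k)\big),\qquad\|\tilde{\boldsymbol\eta}^k\|\le\rho\|\tilde{\mathbf y}^k\|.$$
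Let $\mathbf a$ solve the same recursion from the same initial point with $\tilde{\boldsymbol\eta}=0$. Since $S(1)\le1$, we have $\|\tilde{\mathbf y}-\mathbf a\|_K\le\rho\|\tilde{\mathbf y}\|_K$. Hence $\|\tilde{\mathbf y}\|_K\le\kappa\|\mathbf a\|_K$.

Unrolling the linear recursion, with $\beta_j=(1-m)\lambda_j$, gives
$$\mathbb E\|\mathbf a\|_K^2\le\frac{n\|x^0-x^\star\|^2}m+K\alpha^2\sum_{j=1}^n\frac{\lambda_j^2\sigma^2}{1-\beta_j}+Kn\alpha^2\sum_{j\ge2,\,j\notin\mathcal J}\frac{\varsigma_j^2}{(1-\beta_j)^2}.$$
Finally, $m\ge\alpha\mu$ and $1-\beta_j\ge\max\{\delta_j,m\}\ge(\delta_j+\alpha\mu)/2$. Substitute these bounds in the square of (11). ∎

## Appendix D: Proofs of Theorem 4 and Proposition 1

**Proof of Theorem 4.** Put $a=2L\mu/(L+\mu)$ and $h=\sqrt{L\mu-a^2}$. Give the two agents the losses $\frac12(x-t_i)^{\mathsf T}A_i(x-t_i)$, where
$$A_{1,2}=\begin{bmatrix}a&\pm h\\\pm h&L+\mu-a\end{bmatrix},\qquad t_{1,2}=\begin{bmatrix}a\\\pm h\end{bmatrix}.$$
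Each $A_i$ has trace $L+\mu$ and determinant $L\mu$, so its eigenvalues are $\mu$ and $L$. Direct calculation gives $\|t_i\|^2=L\mu$ and $x^\star=(\frac{L+\mu}2,0)$. Take $x^0=u^k=0$ and $w_{12}=w\in(0,\frac12]$.

The DSGD map is a contraction with factor $1-\alpha\mu$, uniformly in $w$. Its fixed point $\mathbf y^\infty$ therefore tends to $\mathrm{col}\{t_1,t_2\}$ as $w\to0$. For an exact method,
$$\lim_{K\to\infty}\frac{\|\mathbf x\|_K^2}{\|\mathbf y\|_K^2}=\frac{2\|x^\star\|^2}{\|\mathbf y^\infty\|^2}\ \xrightarrow[w\to0]{}\ \frac{(L+\mu)^2}{4L\mu}.$$
This proves the first claim.

GT is exact. Indeed, DSGD corrected by $c_i=\nabla f_i(x^\star)$ converges linearly to $\mathbf x^\star$, so (11) gives $\sum_k\|\mathbf x^k-\mathbf x^\star\|^2<\infty$.

Now use $t_i$ for $k<K_0$ and $-t_i$ for $K_0\le k\le K=2K_0-1$. The origin minimizes each agent's cumulative loss. Both methods are linear and time invariant in the $t_i$. So if $\mathbf a^k$ denotes either method's iterates on the previous instance, with $\mathbf a^k=0$ for $k\le0$, its new iterates are $\mathbf a^k-2\mathbf a^{k-K_0}$. Their mean squared norm tends to $\|\mathbf a^\infty\|^2$ as $K_0\to\infty$. The limiting ratio is therefore unchanged. ∎

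**Proof of Proposition 1.** Only mode 2 is excited. Let $m=\alpha\mu$. DSGD is stable. The characteristic polynomial of exact diffusion is $z^2-(2-m)\lambda z+(1-m)\lambda$. It is positive at $z=\pm1$ and has constant term in $[0,1)$, so its roots lie inside the unit circle.

Each method therefore approaches a sinusoid of amplitude $m/|D/N+m|$, with $N/D$ taken from (13) at $z=e^{\mathrm i\omega}$ and $\ell=\lambda$. By the choice of $\omega$,
$$|z^2-2\lambda z+\lambda|=(1-\lambda)\sin\omega\le(1-\lambda)|z-1|.$$
Thus $|D/N+m|\le(1-\lambda+m)/\lambda$ for exact diffusion. For DSGD, the imaginary part gives $|D/N+m|\ge\sin\omega/\lambda$. The claim follows because
$$\sin^2\omega=\frac{(1-\lambda)(1+3\lambda)}{(1+\lambda)^2}\ge1-\lambda.\qquad∎$$

## Appendix E: Proof of Theorem 5

Let $E=(z-1)N/D$, which is a filter for each $\ell$.

**Step 1: $E$ is bounded.** Every $\ell\in(0,1)$ is the second eigenvalue of an admissible $2\times2$ matrix. Let $\hat t$ be the corresponding mode of the data. For fixed $K$, as $\alpha\to0$,
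$$\hat x=\alpha\frac ND\hat t+O(\alpha^2),\qquad\hat y=\alpha\frac\ell{z-\ell}\hat t+O(\alpha^2).$$
Take $\hat t=(1-z^{-1})a$ for an arbitrary sequence $a$. The hypothesis at horizon $K+1$, together with (17), gives
$$\|Ea\|_K\le\sqrt R\,\|Pa\|_K\le\sqrt R\,\|a\|_K\quad\text{for all }K.$$
Hence the coefficient sequence of the power $E^j$ has Euclidean norm at most $R^{j/2}$. For $|z|>1$ the series converge, and Cauchy–Schwarz gives $|E|^j\le R^{j/2}(1-|z|^{-2})^{-1/2}$. Letting $j\to\infty$,
$$|E(z,\ell)|\le\sqrt R\qquad(|z|>1,\ 0<\ell<1).\tag{21}$$

**Step 2: there is $\zeta>0$ with $|E(1+\zeta\delta,1-\delta)|\ge\frac12$ for all small $\delta>0$.** We use a Newton polygon argument. In the variables $w=z-1$ and $\delta=1-\ell$, write $E-1=B/D$, where $B=(z-1)N-D$. The claim is trivial if $B=0$. Otherwise $\delta$ divides $B$ but not $D$.

For a nonzero polynomial $A=\sum A_{ij}w^i\delta^j$ and $\tau\ge0$, define
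$$v_A(\tau)=\min\{\tau i+j:A_{ij}\ne0\},\qquad A_\tau(\zeta)=\sum_{\tau i+j=v_A(\tau)}A_{ij}\zeta^i.$$
Then
$$A(\delta^\tau\zeta,\delta)=\delta^{v_A(\tau)}\big(A_\tau(\zeta)+o(1)\big)\quad\text{as }\delta\downarrow0.$$
The function $v_A$ is continuous and piecewise linear, with left slope $\deg A_\tau$ at each $\tau>0$.

Let $\psi=v_B-v_D$, so that $\psi(0)\ge1$. If $\psi(1)>0$, then $E(1+\zeta\delta,1-\delta)\to1$ whenever $D_1(\zeta)\ne0$, and the claim follows.

Otherwise let $\tau\in(0,1]$ be the first zero of $\psi$. The left slope of $\psi$ there is negative, so $\deg B_\tau<\deg D_\tau$. Thus $\chi=B_\tau/D_\tau$ is a nonzero rational function that vanishes at infinity, and it must have a pole. Away from the roots of $D_\tau$,
$$\chi(\zeta)=\lim_{\delta\downarrow0}E(1+\delta^\tau\zeta,1-\delta)-1.$$
By (21), $\chi$ is bounded for $\operatorname{Re}\zeta>0$. It therefore has no pole with $\operatorname{Re}\zeta\ge0$.

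The top-degree monomials of $B_\tau$ and $D_\tau$ have different exponents $i$ and the same value of $\tau i+j$, so $\tau$ is rational. Suppose $\tau<1$. Its reduced denominator $\nu$ is then at least two, and all exponents in $B_\tau$ and $D_\tau$ are congruent modulo $\nu$. Hence $\chi$ is invariant under rotation by $2\pi/\nu$. Some rotation of a pole lies in the closed right half-plane, a contradiction.

So $\tau=1$. The claim follows by choosing $\zeta>0$ so large that $D_1(\zeta)\ne0$ and $|\chi(\zeta)|<\frac12$.

**Step 3: conclusion.** The partial sums $h_1+\dots+h_k$ have generating function $zE/(z-1)^2$. For real $z>1$, Cauchy–Schwarz gives
$$\frac{z^2E(z,\ell)^2}{(z-1)^4}\le\frac{J(\ell)}{z^2-1}.$$
At $z=1+\zeta\delta$ and $\ell=1-\delta$, Step 2 yields $J(1-\delta)\ge1/(2\zeta^3\delta^3)$ for all small $\delta$. ∎

## References

[1] S. A. Alghunaim and K. Yuan, "An enhanced gradient-tracking bound for distributed online stochastic convex optimization," arXiv:2301.02855, 2023.

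[2] C. G. Lopes and A. H. Sayed, "Diffusion least-mean squares over adaptive networks: Formulation and performance analysis," *IEEE Trans. Signal Process.*, 2008.

[3] J. Xu, S. Zhu, Y. C. Soh, and L. Xie, "Augmented distributed gradient methods for multi-agent optimization under uncoordinated constant stepsizes," *IEEE CDC*, 2015.

[4] P. Di Lorenzo and G. Scutari, "NEXT: In-network nonconvex optimization," *IEEE Trans. Signal Inf. Process. Netw.*, 2016.

[5] S. Pu and A. Nedić, "Distributed stochastic gradient tracking methods," *Math. Program.*, 2021.

[6] A. Koloskova, T. Lin, and S. U. Stich, "An improved analysis of gradient tracking for decentralized machine learning," *NeurIPS*, 2021.

[7] S. A. Alghunaim, H. Cai, and A. H. Sayed, "On the spectral dependence of decentralized stochastic gradient tracking," arXiv:2611.07958, 2026.

[8] Q. Tian, L. Chai, and J. Xu, "Exact worst-case convergence rates of distributed gradient tracking methods," arXiv:2607.23601, 2026.

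[9] T. Vogels, H. Hendrikx, and M. Jaggi, "Beyond spectral gap (extended): The role of the topology in decentralized learning," arXiv:2301.02151, 2023.

[10] Y. Takezawa, A. Koloskova, and S. U. Stich, "Improved convergence analysis of topology dependence in decentralized SGD," arXiv:2606.09154, 2026.

[11] K. Yuan, S. A. Alghunaim, B. Ying, and A. H. Sayed, "On the influence of bias-correction on distributed stochastic optimization," *IEEE Trans. Signal Process.*, 2020.

[12] K. Yuan, W. Xu, and Q. Ling, "Can primal methods outperform primal-dual methods in decentralized dynamic optimization?" arXiv:2003.00816, 2020.

[13] K. Yuan, B. Ying, X. Zhao, and A. H. Sayed, "Exact diffusion for distributed optimization and learning—Part I: Algorithm development," *IEEE Trans. Signal Process.*, 2019.

[14] K. Yuan, S. A. Alghunaim, and X. Huang, "Removing data heterogeneity influence enhances network topology dependence of decentralized SGD," *J. Mach. Learn. Res.*, 2023.

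[15] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, 2016.

[16] S. Han, "Systematic design of decentralized algorithms for consensus optimization," *IEEE Control Syst. Lett.*, 2019.

[17] B. Van Scoy and L. Lessard, "A universal decomposition for distributed optimization algorithms," arXiv:2206.07096, 2022.

[18] C. A. Desoer and M. Vidyasagar, *Feedback Systems: Input-Output Properties*. Academic Press, 1975.

[19] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.
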